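# ON DOUBLE-BRACKET FLOWS, SCHATTEN NORMS, AND SCATTERING PHASES

Claude

*Autonomous unpublished manuscript*

We study the flow $Y'=[[N,Y],Y]$ for a bounded self-adjoint operator $N$, assuming that $Y(0)$ is conjugate to $N$ by a unitary with spectrum in an open half-circle. We prove that $Y(t)-N=O(t^{-1/2})$ in the operator norm. If, in addition, $Y(0)-N$ is of trace class, we express the asymptotics of its Schatten $p$-norms along the flow, $1\le p<\infty$, through the scattering phases. In that case the trace norm decreases to the least value compatible with the scattering matrix. These conclusions fail for the closed half-circle.

Mathematics Subject Classification: 47A40, 47B10, 34G20.

**1. Introduction.** The double-bracket flow (DBF)

$$Y'=[[N,Y],Y],\quad t\ge0,\qquad Y(0)=Y_0,\tag{1.1}$$

goes back to Brockett [5] and to Chu and Driessel [7], who studied it for symmetric matrices. In nuclear physics, with $N$ the kinetic energy, it is known as the similarity renormalization group [4]. Here $N$ and $Y_0$ are bounded self-adjoint operators on a separable complex Hilbert space $\mathcal H$, and the solution exists for all $t\geq0$ [2]. We write $\|\cdot\|_p$ for the norm of the Schatten class $\mathfrak S_p$ and $\|\cdot\|=\|\cdot\|_\infty$. Inner products are linear in the second argument. Throughout,

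$$X=Y-N,\qquad B=[N,Y]=[N,X]=[Y,X].$$

Three features of (1.1) lead to our question. Firstly, the flow is isospectral: $Y=QY_0Q^*$, where $Q'=BQ$ and $Q(0)=I$. If $X(0)\in\mathfrak S_1$, it stays on the orbit

$$\mathcal O=\{QY_0Q^*:\ Q\text{ unitary},\ Q-I\in\mathfrak S_1\}.$$

Secondly, *every Schatten norm of $X(t)$ is nonincreasing*. Indeed, $X'=-[Y,[Y,X]]$. For frozen $Y$, the propagator of this linear equation is a Gaussian average of the isometries $T\mapsto e^{ixY}Te^{-ixY}$, and the true propagator is a limit of products of such averages.

Thirdly, the trace norm is exceptional. Bloch and Iserles [3] showed, for matrices, that the attracting fixed point is strongly optimal on its isospectral orbit for $1<p\le\infty$, but only weakly so for $p=1$. The trace norm may settle on a *plateau* while $Y(t)$ is still moving. For matrices, the optimal value is obtained by sorting eigenvalues [13], and it is zero when $Y_0$ is conjugate to $N$. With continuous spectrum, however, $Y_0$ can be conjugate to $N$ while $X(0)\ge0$ is nonzero and of trace class. Since $\operatorname{tr}X$ is conserved, $\|X(t)\|_1$ is then a positive constant. We ask: *what determines the height of the plateau when there are no eigenvalues to sort, and how do the other Schatten norms behave meanwhile?*

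The answer comes from scattering theory, for which we refer to [18]. Let $P$ be the projection onto the absolutely continuous subspace of $N$, and realize $P\mathcal H$ as a direct integral $\int^\oplus\mathfrak h(\lambda)\,d\lambda$ on which $N$ acts as $\lambda$. If $X(0)\in\mathfrak S_1$, the Kato–Rosenblum theorem states that the strong limits $\Omega_\pm=\lim_{x\to\pm\infty}e^{ixY_0}e^{-ixN}P$ exist and map $P\mathcal H$ unitarily onto the absolutely continuous subspace of $Y_0$. The operator $S=\Omega_+^*\Omega_-$ commutes with $N$, and we write its fibres, the *scattering matrices*, as

$$S(\lambda)=e^{-2\pi i\,\Xi(\lambda)},\qquad \Xi(\lambda)=\Xi(\lambda)^*,\quad\|\Xi(\lambda)\|\le\tfrac12 .$$

Up to normalization, the eigenvalues of $\Xi(\lambda)$ are the scattering phases.

Let $\gamma_\rho=\{e^{i\phi}:|\phi|\le\rho\}$, and let $\mathcal U_\rho$ be the set of unitaries with spectrum in $\gamma_\rho$. Our standing hypothesis is

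$$Y_0=W_0NW_0^*,\qquad W_0\in\mathcal U_\rho,\quad 0<\rho<\pi/2.\tag{H}$$

We assume nothing about the spectral type or multiplicity of $N$. Under (H) we prove the following.

(1) *Convergence.* $\|X(t)\|=O(t^{-1/2})$, with a constant depending only on $\rho$ (Theorem 2.1).

(2) *Exact asymptotics.* If $X(0)\in\mathfrak S_1$ and $1\le p<\infty$, then (Theorem 5.1)

$$\lim_{t\to\infty}t^{(p-1)/2}\,\|Y(t)-N\|_p^p=\frac{\pi^{(p-1)/2}}{\sqrt p}\int\|\Xi(\lambda)\|_p^p\,d\lambda.\tag{1.2}$$

(3) *Optimality.* If $X(0)\in\mathfrak S_1$, the limiting height $\int\|\Xi(\lambda)\|_1\,d\lambda$ is the infimum of the trace distance from $N$ over $\mathcal O$ (Theorem 5.2).

The closest work known to us is that of Ruiz Arriola, Szpigel, and Timóteo [16, 17]. Working on finite momentum grids, they relate the limiting diagonal of $X(t)$ to phase shifts and discuss the minimization of the Frobenius norm. Bach and Bru [2] prove convergence results for Hilbert–Schmidt operators, and Hastings [8] studies locality. We know of no earlier determination of the asymptotics of $\|X(t)\|_p$ in the presence of continuous spectrum.

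Section 2 treats the operator norm, and Section 3 proves a stability estimate that is uniform in the dimension. In Section 4 we build an approximate solution from a linear heat equation, and Section 5 combines these ingredients. Section 6 verifies (H) for a class of rank-one perturbations and shows that $\pi/2$ is the exact threshold.

**2. The operator norm.** Let $W(t)=Q(t)W_0$. Then $YW=WN$, and $W$ solves

$$W'=F(W),\qquad F(W)=[N,WNW^*]W.\tag{2.1}$$

With $M=\frac12(Y+N)$, define

$$\mathcal LT=2MTM-YNT-TNY,\qquad \mathcal L_\pm T=\mathcal LT\pm\tfrac12XTX.$$

Expanding, we find $\mathcal L_-T=-[Y,[N,T]]$. Hence $X'=\mathcal L_-X$ and $\mathcal L_+I=X^2$. Moreover, since $[N,W]=-XW$,

$$\mathcal L_+W=[Y,XW]+XWX=YXW-XWN=[Y,X]W=W'.$$

As $\mathcal L_+$ commutes with taking adjoints, the operator $a=\operatorname{Re}W-\kappa I$ satisfies, for every real $\kappa$,

$$a'=\mathcal L_+a+\kappa X^2.\tag{2.2}$$

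We use the following maximum principle. Suppose that $H(t)$ is norm continuous and that self-adjoint $T_\pm(t)$ satisfy

$$T_\pm'\ge HT_\pm+T_\pm H^*+2MT_\pm M+\tfrac12XT_\mp X,\qquad T_\pm(0)\ge0.\tag{2.3}$$

Then $T_\pm(t)\ge0$. Indeed, variation of constants with the propagator of $H$ turns (2.3) into a Volterra equation, all of whose Picard iterates are positive.

Put $\delta=\cos\rho$. Taking $\kappa=\delta$ and $T_\pm=a$, we obtain $\operatorname{Re}W(t)\ge\delta I$, that is, $W(t)\in\mathcal U_\rho$.

Next let $0<\kappa<\delta$, so that $\delta-\kappa\le a\le1-\kappa$, and set

$$T_\pm=\mu a\pm X,\qquad\mu(t)=\big[2\kappa(\delta-\kappa)(t+\varepsilon)\big]^{-1/2}.$$

For small $\varepsilon>0$ we have $T_\pm(0)\ge0$. By (2.2),

$$T_\pm'=\mathcal LT_\pm+\tfrac12XT_\mp X+\mu'a+\kappa\mu X^2 .$$

Now

$$X^2=(T_\pm-\mu a)^2\ge\mu^2a^2-\mu(aT_\pm+T_\pm a),$$

while $\mu'a+\kappa\mu^3a^2\ge0$ because $\mu'=-\kappa(\delta-\kappa)\mu^3$. Thus (2.3) holds with $H=-YN-\kappa\mu^2a$, and therefore $\|X\|\le(1-\kappa)\mu$. Choosing $\kappa=\delta/(2-\delta)$, we arrive at our first result.

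**THEOREM 2.1.** *Under (H), $W(t)\in\mathcal U_\rho$ for all $t\geq0$, and*

$$\|Y(t)-N\|\le\frac{2\sin(\rho/2)}{\cos\rho}\,t^{-1/2},\qquad t>0.$$

**3. Stability in Schatten norms.** Write a variation of a solution of (2.1) as $iCW$, with $C=C^*$. The corresponding variation of $Y$ is $i[C,Y]$, so the Jacobi identity gives

$$C'=[N,[C,Y]]+[B,C]=\mathcal L_-C.$$

The point of the next estimate is the factor $q^{-2}$ in the exponent.

**THEOREM 3.1.** *Assume (H), let $\kappa=\frac12\cos\rho$, and let $q\geq2$ be an even integer. If $C'=\mathcal L_-C$ and $C(0)=C(0)^*\in\mathfrak S_q$, then*

$$\|C(t)\|_q\le\frac1\kappa\exp\left(\frac{4}{\kappa^4q^2}\int_0^t\|X(\tau)\|^2d\tau\right)\|C(0)\|_q .$$

**PROOF.** Let $a=\operatorname{Re}W-\kappa I$, so that $\kappa\le a\le1$. Put $u=a^{-1/2}Ca^{-1/2}$ and

$$\Psi=\operatorname{tr}u^q=\operatorname{tr}(a^{-1}C)^q.$$

Since $\|C\|_q\le\|u\|_q\le\kappa^{-1}\|C\|_q$, it suffices to prove that $\Psi'\le4\kappa^{-4}q^{-1}\|X\|^2\Psi$.

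Fix $t$. Let $e_k$ be an orthonormal eigenbasis of $u$, with eigenvalues $u_k$, and put $s_k=|u_k|$ and $v_k=a^{-1/2}e_k$. Then $Cv_k=u_kav_k$ and, for every $w\in\mathcal H$,

$$\langle w,(C\pm u_ka)w\rangle=\sum_l(u_l\pm u_k)|\langle v_l,aw\rangle|^2,\qquad\sum_l|\langle v_l,w\rangle|^2\le\kappa^{-1}\|w\|^2.\tag{3.1}$$

Differentiation gives $\Psi'=q\sum_ku_k^{q-1}\langle v_k,(C'-u_ka')v_k\rangle$. By (2.2),

$$C'-u_ka'=\mathcal L(C-u_ka)-\tfrac12X(C+u_ka)X-\kappa u_kX^2 .$$

Because $(C-u_ka)v_k=0$, only the term $2MTM$ of $\mathcal L$ contributes. Using (3.1) and $u_k^{q-1}(\pm u_l-u_k)\le s_k^{q-1}(s_l-s_k)$, we obtain

$$\Psi'\le q\sum_{k,l}r_{kl}^2\,s_k^{q-1}(s_l-s_k)-q\kappa\sum_ks_k^q\|Xv_k\|^2,\tag{3.2}$$

where

$$r_{kl}=\Big(2|\langle v_l,aMv_k\rangle|^2+\tfrac12|\langle v_l,aXv_k\rangle|^2\Big)^{1/2}.$$

The double sum converges absolutely, since $(r_{kl}^2)$ has bounded row and column sums.

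We next bound the asymmetry of $(r_{kl})$. The relation $YW=WN$ implies $[M,W]=-\frac12(XW+WX)$. Hence $[a,M]=\frac i2(XJ+JX)$, where $J=\operatorname{Im}W$. By the triangle inequality in $\mathbb C^2$,

$$(r_{kl}-r_{lk})^2\le2|\langle v_l,[a,M]v_k\rangle|^2+\tfrac12|\langle v_l,[a,X]v_k\rangle|^2\le f_{kl}+f_{lk},$$

where $f_{kl}=|\langle v_l,JXv_k\rangle|^2+|\langle v_l,aXv_k\rangle|^2$. By (3.1),

$$\sum_lf_{kl}\le2\kappa^{-1}\|Xv_k\|^2,\qquad\sum_kf_{kl}\le2\kappa^{-2}\|X\|^2.\tag{3.3}$$

Consider a pair of indices with $x=s_k>y=s_l>0$; all other pairs contribute nonpositively to (3.2). The terms $(k,l)$ and $(l,k)$ add up to

$$q(x-y)\big(r_{lk}^2y^{q-1}-r_{kl}^2x^{q-1}\big)\le q(x-y)(r_{kl}-r_{lk})^2\frac{(xy)^{q-1}}{x^{q-1}-y^{q-1}}\le2(f_{kl}+f_{lk})(xy)^{q/2}.$$

The first step is the Cauchy–Schwarz inequality. The second uses $x^{q-1}-y^{q-1}\ge(q-1)(x-y)(xy)^{q/2-1}$. Therefore the first term of (3.2) is at most

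$$2\sum_{k,l}f_{kl}(s_ks_l)^{q/2}\le\sum_{k,l}f_{kl}\Big(\frac{q\kappa^2}2s_k^q+\frac2{q\kappa^2}s_l^q\Big)\le q\kappa\sum_ks_k^q\|Xv_k\|^2+\frac4{q\kappa^4}\|X\|^2\Psi,$$

by (3.3). Substitution in (3.2) completes the proof. $\square$

**4. An approximate solution.** In this section and the next we assume (H) and $X(0)\in\mathfrak S_1$. The letter $c$ denotes constants independent of $t$. Let

$$\partial T=i[N,T],\qquad\alpha_x(T)=e^{ixN}Te^{-ixN},\qquad\Box=\frac d{dt}-\partial^2 .$$

For a unitary $V$, put $X_V=VNV^*-N$. Then $\partial V=-iX_VV$, and a second differentiation gives

$$F(V)=\partial^2V+X_V^2V.\tag{4.1}$$

Thus (2.1) is a semilinear heat equation, $\Box W=X^2W$.

For $h\in L^1(\mathbb R)$, define $h_t*T=\int h(y)\,\alpha_{y\sqrt t}(T)\,dy$. With $g(y)=(4\pi)^{-1/2}e^{-y^2/4}$ we have $e^{t\partial^2}T=g_t*T$. Integration by parts shows that

$$\|\partial e^{t\partial^2}T\|_p\le t^{-1/2}\|T\|_p,\qquad1\le p\le\infty.\tag{4.2}$$

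We need two elementary lemmas. For the convexity expressed by the first, compare [1].

**LEMMA 4.1.** *Let $0\le\rho<\pi/2$.*

(a) *If $U$ is unitary, $T$ is positive and invertible, and the numerical range of $TU$ lies in the sector $|\arg z|\le\rho$, then $U\in\mathcal U_\rho$.*

(b) *If $U_0,U_1\in\mathcal U_\rho$, then $U_1U_0^*=e^{iH}$ with $H=H^*$ and $\|H\|\le2\rho$. Moreover, $e^{isH}U_0\in\mathcal U_\rho$ for $0\le s\le1$.*

**PROOF.** (a) If $e^{i\phi}$ lies in the spectrum of $U$, choose unit vectors with $(U-e^{i\phi})v_n\to0$. Then $\langle v_n,TUv_n\rangle-e^{i\phi}\langle v_n,Tv_n\rangle\to0$, so $e^{i\phi}\in\gamma_\rho$.

(b) If $e^{i\phi}$ lies in the spectrum of $U_1U_0^*$, there are unit vectors with $(U_1-e^{i\phi}U_0)v_n\to0$. Thus $e^{i\phi}$ is a quotient of two points in the convex hull of $\gamma_\rho$, and it belongs to $\gamma_{2\rho}$. Since $U_0+U_1=2\cos(H/2)\,e^{iH/2}U_0$, part (a) settles $s=\frac12$. Bisection and continuity give all $s$. $\square$

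Call $K\in\mathfrak S_1$ *null* if $\operatorname{tr}(TK)=0$ for every bounded $T$ commuting with $N$.

**LEMMA 4.2.** *If $K$ is null and $h\in L^1(\mathbb R)$, then $\|h_t*K\|_1\to0$ as $t\to\infty$.*

**PROOF.** The annihilator of $\partial\mathfrak S_1$ is the commutant of $N$. By the Hahn–Banach theorem, $K$ lies in the closure of $\partial\mathfrak S_1$. For smooth, compactly supported $h$ we have $\|h_t*\partial K_1\|_1\le t^{-1/2}\|h'\|_{L^1}\|K_1\|_1$. The general case follows by density. $\square$

*The logarithm.* Since $\alpha_x(W_0)=e^{ixN}e^{-ixY_0}W_0$, the operators $\alpha_x(W_0)P$ converge strongly to $U_\pm=\Omega_\pm^*W_0$ as $x\to\pm\infty$. These limits are unitary on $P\mathcal H$ and commute with $N$. On $(I-P)\mathcal H$, extend $U_\pm$ and $S$ by the identity and $\Xi$ by zero. Then $U_\pm\in\mathcal U_\rho$ and $U_+U_-^*=S$. By Lemma 4.1, $\|\Xi\|\le\rho/\pi<\frac12$, and we may write

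$$W_0U_-^*=e^{-i\Lambda_0},\qquad\Lambda_0=\Lambda_0^*,\quad\|\Lambda_0\|\le2\rho<\pi .$$

The logarithm is holomorphic near $\gamma_{2\rho}$, and $\partial(W_0U_-^*)=-iX(0)W_0U_-^*\in\mathfrak S_1$. Hence the Cauchy integral formula gives

$$Z:=\partial\Lambda_0\in\mathfrak S_1.$$

Suppose that bounded sequences of unitary or self-adjoint operators converge strongly on $P\mathcal H$ to limits of the same type that commute with $P$. Then so do their products and, by polynomial approximation, their continuous functions. In particular,

$$\alpha_x(\Lambda_0)P\to0\quad(x\to-\infty),\qquad\alpha_x(\Lambda_0)P\to2\pi\Xi\quad(x\to+\infty).\tag{4.3}$$

A trace-class operator $K=\sum z_j|v_j\rangle\langle w_j|$ has the *diagonal*

$$K(\lambda)=\sum z_j|v_j(\lambda)\rangle\langle w_j(\lambda)|,$$

where $v(\lambda)$ represents $Pv$. It satisfies $\int\|K(\lambda)\|_1d\lambda\le\|K\|_1$. If $v,w\in P\mathcal H$ are represented by bounded functions, Plancherel's theorem and (4.3) give

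$$2\pi\int\langle v(\lambda),Z(\lambda)w(\lambda)\rangle\,d\lambda=\int\langle v,\alpha_x(Z)w\rangle\,dx=2\pi\langle v,\Xi w\rangle .$$

Hence $Z(\lambda)=\Xi(\lambda)$ almost everywhere.

The singular spectrum contributes nothing. Carey and Pincus [6] proved that a self-adjoint operator $N_s$ with singular spectral measure is the sum of a diagonal operator and a trace-class one. Computing the trace in the diagonalizing basis shows that $\operatorname{tr}[N_s,T]=0$ whenever $T$ is bounded and $[N_s,T]\in\mathfrak S_1$. Now let $T$ commute with $N$, and hence with $P$, and apply this fact to the compression of $T\Lambda_0$ to $(I-P)\mathcal H$. We conclude that

$$\operatorname{tr}(TZ)=\int\operatorname{tr}\big(T(\lambda)\Xi(\lambda)\big)\,d\lambda\qquad\text{whenever }[T,N]=0.\tag{4.4}$$

In particular, $(I-P)Z$ and $[\Xi,Z]$ are null.

*Asymptotic commutativity.* Define

$$\Lambda=e^{t\partial^2}\Lambda_0,\qquad Z_t=\partial\Lambda=g_t*Z,\qquad U=e^{-i\Lambda}U_-.$$

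Then $U(0)=W_0$, $\|Z_t\|_1\le c$, and $\|Z_t\|\le c(1+t)^{-1/2}$ by (4.2). For the rest of this section, $o(\cdot)$ refers to the trace norm as $t\to\infty$.

Let $\Phi(y)=\int_y^\infty g$. By (4.3), for every $y$ and every continuous function $k$ on the unit circle, we have the strong limits

$$\alpha_{-y\sqrt t}(\Lambda)P\to2\pi\Phi(y)\Xi,\qquad\alpha_{-y\sqrt t}(k(U))P\to k\big(e^{-2\pi i\Phi(y)\Xi}U_-\big)P .$$

By Lemma 4.1(b), the second limit is zero if $k$ vanishes on $\gamma_\rho$. For any bounded family $T=T(t)$, Lemma 4.2 gives

$$TZ_t=\int g(y)\,\alpha_{y\sqrt t}\big(\alpha_{-y\sqrt t}(T)PZ\big)\,dy+o(1).$$

Multiplication by a trace-class operator turns bounded strong convergence into trace-norm convergence. Dominated convergence therefore yields

$$\Lambda Z_t=2\pi(\Phi g)_t*(\Xi Z)+o(1),$$

and $k(U)Z_t=o(1)$ if $k$ vanishes on $\gamma_\rho$. Taking adjoints, and recalling that $[\Xi,Z]$ is null, we find

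$$[\Lambda,Z_t]=o(1);\qquad k(U)Z_t=o(1),\quad Z_tk(U)=o(1)\quad\text{if }k|_{\gamma_\rho}=0.\tag{4.5}$$

Since $\Box\Lambda=0$, the Duhamel formulas for the derivatives of the exponential give

$$\begin{aligned}\partial U&=-i\int_0^1e^{-is\Lambda}Z_te^{-i(1-s)\Lambda}\,ds\;U_-=-iZ_tU+o(1),\\ \Box U&=2\iint_{\substack{r,s\ge0\\r+s\le1}}e^{-ir\Lambda}Z_te^{-is\Lambda}Z_te^{-i(1-r-s)\Lambda}\,dr\,ds\;U_-=Z_t^2U+o(t^{-1/2}).\end{aligned}\tag{4.6}$$

*Truncation.* In order to use Theorem 3.1, we must keep the approximate solution in a half-circle. Fix $\rho<\rho_1<\rho_2<\pi/2$ and a smooth map $G$ from the unit circle into $\gamma_{\rho_2}$ with $G(z)=z$ on $\gamma_{\rho_1}$. Put $V=G(U)$. We can factor $G(z)-z=k_1k_2k_3$, with each $k_j$ smooth and vanishing on $\gamma_\rho$, by taking $k_2=G(z)-z$ and a cutoff function for $k_1=k_3$.

For smooth $k$, Fourier expansion shows that $\partial k(U)$ is a combination of terms $U^l(\partial U)U^m$. Likewise, $\Box k(U)$ is a combination of terms $U^l(\Box U)U^m$ and $U^l(\partial U)U^m(\partial U)U^n$. In both cases the coefficients are absolutely summable. This gives the bounds $c$ in Proposition 4.3 below.

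Now apply $\partial$ or $\Box$ to $V-U=k_1(U)k_2(U)k_3(U)$. In every term of the Leibniz expansion, an undifferentiated factor stands next to a differentiated one. It commutes with powers of $U$, so it can be moved next to $\partial U$ or $\Box U$. By (4.5) and (4.6),

$$\partial(V-U)=o(1),\qquad\Box(V-U)=o(t^{-1/2}).$$

Using (4.5) once more, we obtain $X_V=i(\partial V)V^*=Z_t+o(1)$ and

$$\Box V-X_V^2V=Z_t^2(U-V)+o(t^{-1/2})=o(t^{-1/2}).$$

In view of (4.1), the outcome of this section is as follows.

**PROPOSITION 4.3.** *The curve $V(t)$ lies in $\mathcal U_{\rho_2}$, and $V(0)=W_0$. With $R=V'-F(V)$,*

$$\|X_V\|\le c(1+t)^{-1/2},\quad\|X_V\|_1\le c,\quad\|R\|\le c(1+t)^{-1},\quad\|R\|_1\le c(1+t)^{-1/2}.$$

*Moreover, $\|X_V-Z_t\|_1\to0$ and $t^{1/2}\|R\|_1\to0$.*

**5. Schatten $p$-norms.** Let $\varphi_\tau$ be the flow of (2.1) on the unitary group, and put $D=W-V$. Differentiating $\varphi_{t-s}(V(s))$ with respect to $s$ gives

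$$D(t)=-\int_0^td\varphi_{t-s}(V(s))\,R(s)\,ds.$$

Here $R(s)$ is tangent to the unitary group at $V(s)$. Along the solution starting from $V(s)$, monotonicity and Theorem 2.1 imply

$$\|X(\tau)\|^2\le c\min\{(1+s)^{-1},\tau^{-1}\}\le\frac{2c}{1+s+\tau}.$$

By Theorem 3.1, applied with $\rho_2$, there is $c_1$ independent of the even integer $q$ such that

$$\|D(t)\|_q\le c\int_0^t\Big(\frac{1+t}{1+s}\Big)^{c_1/q^2}\|R(s)\|_q\,ds .$$

Fix an even $q>\max\{2,2c_1\}$ and put $\beta=1/(2q)$, so that $c_1/q^2<\beta$. Interpolation in Proposition 4.3 gives $\|R(s)\|_q=o(s^{\beta-1})$. Consequently,

$$\|D(t)\|_q=o(t^\beta).\tag{5.1}$$

We upgrade (5.1) in two steps. By interpolation, $X$ and $X_V$ are $O(t^{-(1-1/p)/2})$ in $\mathfrak S_p$. For the exponent $q'$ conjugate to $q$, this bound is $O(t^{-\beta})$. We also have

$$\Box D=E:=(X^2-X_V^2)W+X_V^2D-R,\qquad X-X_V=i(\partial D)W^*+X_VVD^*.\tag{5.2}$$

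Since $\|E\|_1\le c(1+t)^{-1/2}$ and $\|E\|\le c(1+t)^{-1}$, we have $\|E\|_q\le ct^{\beta-1}$.

First, Duhamel's formula on $[(1-\eta)t,t]$, $0<\eta<\frac12$, and (4.2) yield

$$\|\partial D(t)\|_q\le(\eta t)^{-1/2}\|D((1-\eta)t)\|_q+c\,\eta^{1/2}t^{\beta-1/2}.$$

As $\eta$ is arbitrary, (5.1) gives $\|\partial D\|_q=o(t^{\beta-1/2})$. By (5.2), the same estimate holds for $\|X-X_V\|_q$. Interpolating with the bounded trace norm, we obtain $\|X-X_V\|_2=o(t^{-1/4})$.

Second, Hölder's inequality now gives

$$\|E\|_1\le(\|X\|_2+\|X_V\|_2)\|X-X_V\|_2+\|X_V\|\,\|X_V\|_{q'}\|D\|_q+\|R\|_1=o(t^{-1/2}).$$

Since $D(0)=0$,

$$\|\partial D(t)\|_1\le\int_0^t(t-s)^{-1/2}\|E(s)\|_1\,ds\to0.$$

By (5.2), $\|X-X_V\|_1\le\|\partial D\|_1+\|X_V\|_{q'}\|D\|_q\to0$. Hence $\|X-Z_t\|_1\to0$.

Let $K=PKP\in\mathfrak S_1$ be any operator with diagonal $\Xi$. By (4.4), $Z-K$ is null, so

$$\|X(t)-e^{t\partial^2}K\|_1\to0.\tag{5.3}$$

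It remains to compute with a convenient $K$, which we do by the method of moments, as in [10]. Take a measurable spectral decomposition

$$\Xi(\lambda)=\sum_j\epsilon_j\theta_j(\lambda)|e_j(\lambda)\rangle\langle e_j(\lambda)|,\qquad\epsilon_j=\pm1,\quad0\le\theta_j\le\tfrac12,$$

and put $K=\sum_j\epsilon_j|\psi_j\rangle\langle\psi_j|$, where $\psi_j=\theta_j^{1/2}e_j$. The vectors $\psi_j$ generate mutually orthogonal $N$-invariant subspaces. Up to null spaces, $e^{t\partial^2}K$ is therefore the orthogonal sum of the operators $\epsilon_jK_j$, where $K_j\ge0$ acts in $L^2(\mathbb R)$ with kernel

$$\theta_j(\lambda)^{1/2}\,e^{-t(\lambda-\mu)^2}\,\theta_j(\mu)^{1/2}.$$

We have $\|K_j\|\le\frac12\sqrt{\pi/t}$ and $\operatorname{tr}K_j=\int\theta_j$. For an integer $m\ge2$, with $z_0=z_m=0$,

$$t^{(m-1)/2}\operatorname{tr}K_j^m=\int_{\mathbb R^{m-1}}e^{-\sum_{l=1}^m(z_l-z_{l-1})^2}\int\prod_{l=1}^m\theta_j\Big(\lambda+\frac{z_l}{\sqrt t}\Big)d\lambda\,dz\longrightarrow\frac{\pi^{(m-1)/2}}{\sqrt m}\int\theta_j^m .$$

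The left-hand side is the moment of order $m-1$ of the measure $\sum_k\tau_k\delta_{\sqrt t\,\tau_k}$, where the $\tau_k$ are the eigenvalues of $K_j$. The right-hand side is the same moment of the image of $\theta_j(\lambda)g(y)\,d\lambda\,dy$ under the map $2\pi\theta_j(\lambda)g(y)$. All these measures have mass $\int\theta_j$ and live on a fixed compact interval. By the Weierstrass theorem, the limit relation thus extends from $m$ to every real $p\ge1$. We may sum it over $j$, since the $j$th term is at most $c\int\theta_j$.

Finally, (5.3) and the $O(t^{-1/2})$ bounds in the operator norm show that $\|X-e^{t\partial^2}K\|_p^p=o(t^{-(p-1)/2})$. We have reached our main result.

**THEOREM 5.1.** *Assume (H) and $Y_0-N\in\mathfrak S_1$. Then (1.2) holds for every $1\le p<\infty$. In particular,*

$$\lim_{t\to\infty}\|Y(t)-N\|_1=\int\|\Xi(\lambda)\|_1\,d\lambda .$$

*Moreover, $Y(t)-N$ has the Gaussian profile (5.3).*

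Since $\|X\|_2^2\le\|X\|\,\|X\|_1$, the exponent in Theorem 2.1 is exact for such data whenever $S\ne I$.

To prove optimality, we use three classical facts about trace-class perturbations [18].

(i) The scattering matrix of a pair $(H_2,H_0)$ is the product of a unitary conjugate of that of $(H_2,H_1)$ with that of $(H_1,H_0)$.

(ii) The scattering matrix of $(H_1,H_0)$ satisfies $\int\|S(\lambda)-I\|_1d\lambda\le2\pi\|H_1-H_0\|_1$.

(iii) If $H_1-H_0$ has rank one, then $S(\lambda)-I$ has rank at most one and $\det S(\lambda)=e^{-2\pi i\xi(\lambda)}$. Here Krein's spectral shift function $\xi$ satisfies $\int|\xi|=\|H_1-H_0\|_1$.

The lower bound below is a routine consequence of these facts. What is new is that the flow reaches it in the limit.

**THEOREM 5.2.** *Assume (H) and $Y_0-N\in\mathfrak S_1$. If $\tilde Y$ is self-adjoint, $\tilde Y-N\in\mathfrak S_1$, and $(\tilde Y,N)$ has the same scattering matrix as $(Y_0,N)$, then*

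$$\|\tilde Y-N\|_1\ge\int\|\Xi(\lambda)\|_1\,d\lambda .$$

*Consequently,*

$$\lim_{t\to\infty}\|Y(t)-N\|_p=\inf_{\tilde Y\in\mathcal O}\|\tilde Y-N\|_p,\qquad1\le p\le\infty.$$

*This value is nonzero exactly when $p=1$ and $S\ne I$.*

**PROOF.** For a unitary $U$, let $\ell(U)=\operatorname{tr}|\arg U|$, with the principal argument. The function $\ell$ is lower semicontinuous in norm. It is subadditive on finite-rank perturbations of $I$, because the speeds of the eigenvalues of $e^{isH}U$ add up to at most $\|H\|_1$.

Write the spectral decomposition $\tilde Y-N=\sum x_j|w_j\rangle\langle w_j|$. Let $H_n-N$ be its $n$th partial sum, and let $S_n$ be the scattering matrix of $(H_n,N)$. By (i) and (iii), $\int\ell(S_n(\lambda))\,d\lambda\le2\pi\sum|x_j|$. By (i) and (ii), $S_n(\lambda)\to S(\lambda)$ almost everywhere along a subsequence. Since $\ell(S(\lambda))=2\pi\|\Xi(\lambda)\|_1$, Fatou's lemma gives the lower bound.

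If $\tilde Y=QY_0Q^*\in\mathcal O$, then $(Q^*-I)e^{-ixN}P\to0$ strongly as $x\to\pm\infty$. The wave operators of $(\tilde Y,N)$ are therefore $Q\Omega_\pm$, and the scattering matrix is unchanged. The remaining claims follow from Theorems 2.1 and 5.1. $\square$

We can also identify the trace of $\Xi$. Recall that the spectral shift function of $(Y_0,N)$ is the compactly supported integrable function with $\operatorname{tr}(f(Y_0)-f(N))=\int f'\xi$ for all polynomials $f$. The quantity $\operatorname{tr}(f(Y)-f(N))$ is constant along the flow, and it equals $\operatorname{tr}(f'(N)X)+O(\|X\|_2^2)$. Letting $t\to\infty$ and using (5.3), we find

$$\operatorname{tr}\Xi(\lambda)=\xi(\lambda)\quad\text{almost everywhere.}$$

Hence, if the absolutely continuous spectrum of $N$ is simple or $X(0)$ has rank one, the integral in (1.2) is just $\int|\xi|^p\,d\lambda$.

**6. Further remarks on the hypothesis.** For rank-one perturbations, (H) can be read off from $\xi$. The spectra of unitaries implementing semidefinite perturbations were studied by Putnam [14]; we give a direct proof of what we need.

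**THEOREM 6.1.** *Let $Y_0=N\pm|w\rangle\langle w|$, where $w\ne0$, and suppose that $\theta=\|\xi\|_{L^\infty}<\frac12$. Then (H) holds with $\rho=\pi\theta$.*

**PROOF.** Changing the signs of both operators if necessary, we take the plus sign. Then $\xi\ge0$, and Krein's formula [18] reads

$$\Delta(z):=1+\langle w,(N-z)^{-1}w\rangle=\exp\int\frac{\xi(\lambda)\,d\lambda}{\lambda-z}.$$

Thus $0\le\arg\Delta(z)\le\pi\theta$ for $\operatorname{Im}z>0$.

For $\tau>0$, the unitary $E_\tau=e^{i\tau N}e^{-i\tau Y_0}$ differs from $I$ by a compact operator. Suppose that $E_\tau v=e^{-i\phi}v$, where $\|v\|=1$ and $0<\phi<2\pi$. Put $f(s)=\langle w,e^{-isY_0}v\rangle$ on $[0,\tau]$ and $f=0$ elsewhere. Duhamel's formula gives

$$E_sv=v-i\int_0^sf(r)e^{irN}w\,dr,\qquad\text{hence}\qquad\int f(r)e^{irN}w\,dr=2\sin(\phi/2)e^{-i\phi/2}v.$$

Pair the first identity with $f(s)e^{isN}w$ and integrate over $s$. By the second identity,

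$$2\sin(\phi/2)e^{i\phi/2}=\int|f|^2+i\iint_{r<s}\overline{f(s)}\langle w,e^{-i(s-r)N}w\rangle f(r)\,dr\,ds=\lim_{\varepsilon\downarrow0}\int\Delta(\lambda+i\varepsilon)|\hat f(\lambda)|^2d\lambda,$$

where $\hat f(\lambda)=(2\pi)^{-1/2}\int e^{is\lambda}f(s)\,ds$. Hence $\phi\le2\pi\theta$, which means that $e^{-i\pi\theta}E_\tau^*\in\mathcal U_{\pi\theta}$.

Let $T$ be a weak limit point of $L^{-1}\int_0^Le^{-i\pi\theta}E_\tau^*\,d\tau$ as $L\to\infty$. Then $Y_0T=TN$. The numerical range of $T$ lies in the convex hull of $\gamma_{\pi\theta}$, so $T$ is invertible. Its unitary polar factor $W_0$ satisfies $Y_0W_0=W_0N$, and it belongs to $\mathcal U_{\pi\theta}$ by Lemma 4.1(a). $\square$

We illustrate these results with two examples.

*Large Jacobi matrices.* Let $N$ be the Jacobi matrix on $\ell^2(\mathbb N)$ with zero diagonal and unit off-diagonal entries, and let $Y_0=N+b\,e_1e_1^\top$. For $0<|b|<1$,

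$$\xi(2\cos k)=\frac1\pi\arctan\frac{b\sin k}{1-b\cos k},\qquad0<k<\pi,$$

and $\xi=0$ outside $[-2,2]$. Thus $\|\xi\|_{L^\infty}=\pi^{-1}\arcsin|b|<\frac12$, and Theorem 6.1 applies. For $|b|>1$ the flow cannot converge to $N$ in norm, since $Y_0$ has the eigenvalue $b+1/b\notin[-2,2]$.

Let $Y_n(t)$ solve (1.1) for the $n\times n$ sections $N_n$ and $N_n+b\,e_1e_1^\top$. Since $N_n\to N$ strongly, Gronwall's inequality for $X'=[[N,X],N+X]$ in $\mathfrak S_1$ shows that $Y_n(t)-N_n\to X(t)$ in trace norm for each fixed $t$. In the matrix setting of [3] we therefore have, for $0<|b|<1$ and $1\le p<\infty$,

$$\lim_{t\to\infty}\lim_{n\to\infty}t^{(p-1)/2}\|Y_n(t)-N_n\|_p^p=\frac{\pi^{(p-1)/2}}{\sqrt p}\int_{-2}^2|\xi(\lambda)|^p\,d\lambda .$$

*The threshold $\pi/2$.* Let $N$ be multiplication by $\lambda$ on $L^2[-2,2]$, and let $w\neq0$ be a smooth even function vanishing on $[-1,1]$. Put $w_t=e^{-tN^2}w/\|e^{-tN^2}w\|$ and $\Pi=|w_t\rangle\langle w_t|$. Then $W=i(I-2\Pi)$ belongs to $\mathcal U_{\pi/2}$. As $\Pi N\Pi=0$ by symmetry, we have

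$$X=-2(\Pi N+N\Pi),\qquad B=-2[N^2,\Pi],\qquad\Pi'=-[[N^2,\Pi],\Pi],$$

from which $W'=BW$ follows. The operator $X(t)$ has rank two, with nonzero eigenvalues $\pm2\|Nw_t\|$. Thus $\|X(t)\|_p\ge2$ for all $t$ and $p$. On the other hand, $Y_0$ is conjugate to $N$ by $I-2\Pi(0)$, so $N\in\mathcal O$ and $S=I$. Convergence to $N$, formula (1.2), and optimality therefore all fail at $\rho=\pi/2$.

**7. Conclusions and relationship to harmonic maps.** Under (H), and for trace-class perturbations, the exceptional behaviour of the trace norm found in [3] has a precise counterpart. It is the only Schatten norm whose limit retains the scattering matrix. The norms with $1<p<\infty$ record the scattering phases in the constant of their decay. The height of the plateau is at least $\int|\xi|$, the continuous analogue of the distance between sorted spectra, with equality exactly when $\Xi(\lambda)$ is semidefinite almost everywhere.

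Our proofs were guided by the theory of harmonic maps. By (4.1), equation (2.1) is a harmonic map heat flow for the derivation $\partial$; harmonic unitaries in operator algebras were studied by Rosenberg [15]. The barrier $\operatorname{Re}W-\kappa I$ is an operator version of the cosine barrier of Jäger and Kaul [9]. The passage to a high power $q$ is suggested by Kendall's convex functions on balls smaller than a hemisphere [11]. Self-similar decay of the classical flow for small data is treated by Lamm and Schneider [12]. Those results concern finite-dimensional targets, whereas Theorem 3.1 supplies an estimate for noncommuting operators with no dependence on the dimension.

We have not treated unbounded $N$ or perturbations that create bound states, and we make no claim about the limit of $t^{1/2}\|X(t)\|_\infty$. Nor do we know whether (1.2), with $\int|\xi|^p$ on the right, extends to all rank-one perturbations with $\|\xi\|_{L^\infty}<1$.
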